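# Fixed Designs and Tests with the Smallest Volume of Undetected Alternatives in Normal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear regression with independent normal errors of equal variance $\sigma^2$, measured according to a design fixed in advance, and the hypothesis $H:\theta_{(1)}=0$ about $p$ of its coefficients. Assume that $\sigma$ is known or that there are at least two error degrees of freedom. The *blind region* of a test is the set of values $\theta_{(1)}/\sigma$ at which power $\beta$ is not guaranteed. We prove that the $F$-test (the $\chi^2$-test for known $\sigma$) has the blind region of least volume among all tests of level $\alpha$, for all $0<\alpha<\beta<1$. Hence, among fixed designs with the same error degrees of freedom, a truncated $D$-optimal design with this test is the best design–test pair for all $\alpha$ and $\beta$ at once. The design need not be balanced, and competing tests need not be unbiased or invariant. The proof rests on a sharp differential inequality for power functions. We apply the result to testing the degree of a polynomial on a ball, a cube and a torus.

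**Keywords**: power of the test, truncated $D$-optimality, type D tests, symmetric rearrangement, testing degree of a polynomial.

## 1 Introduction.

Box and Wilson [4] check a first order model by adding central points to a two-level design. As Malyutov [12] stresses, this check overlooks saddles of any size. He therefore constructs designs which maximize the least non-centrality parameter of the $F$-test over a sphere $\|\theta_{(1)}\|=1$. Related $E$-optimal designs are found in [6].

Two choices are made in advance in this approach, the norm and the test. What the experimenter wants is that few alternatives escape detection. We measure the set of such alternatives by its volume, which requires no norm, and we optimize over the design and the test together.

The classical optimal properties of the $F$-test do not settle this problem. Hsu [7] compares it only with tests whose power depends on the non-centrality parameter alone. Wald [17] compares powers averaged over ellipsoids, and these ellipsoids change with the design. When Wald [18] introduced the determinant criterion, he kept the $F$-test fixed.

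The closest earlier result is due to Kiefer [9]. He justified the determinant criterion through Isaacson's type D property [8], which concerns the Gaussian curvature of the power function *at the hypothesis*; see also [13]. This is a local statement about power slightly above $\alpha$. We prove its global form, valid for every power. We know of no earlier statement of it.

The precise setting is the following. A design $\epsilon$ of $N$ runs, neither randomized nor sequential, gives measurements
$$y\sim N(F_0\theta_{(0)}+F_1\theta_{(1)},\ \sigma^2I_N),\qquad \theta_{(1)}\in\mathbf R^p .$$
Let $P_0$ be the orthogonal projector onto the range of $F_0$, and put
$$C(\epsilon)=F_1^T(I-P_0)F_1,\qquad f=N-\operatorname{rank}(F_0,F_1).$$
Throughout we assume:

**(A)** *either $\sigma$ is known, or $\sigma$ is unknown and $f\ge2$.*

The *standard test* is the $\chi^2$-test in the first case and the $F$-test in the second. Let $B(t)$ be its power at level $\alpha$ and non-centrality $t$, and define $r_\beta>0$ by $B(r_\beta^2)=\beta$.

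A test is any measurable function $\phi$ of $y$ with values in $[0,1]$. It has level $\alpha$ if $\mathbf E\phi\le\alpha$ everywhere on $H$. Its *guaranteed power* and its *blind region* are
$$w(\vartheta)=\inf\{\mathbf E\phi:\ \theta_{(1)}=\sigma\vartheta\},\qquad K_\beta(\epsilon,\phi)=\{\vartheta\in\mathbf R^p:\ w(\vartheta)<\beta\}.$$
The infimum is over $\theta_{(0)}$, and also over $\sigma$ if it is unknown. For $\beta>\alpha$ the blind region is an open set containing the origin. It may have any shape.

Our main result (Theorem 4.1) is that, under (A), every test of level $\alpha$ satisfies
$$\operatorname{vol}K_\beta(\epsilon,\phi)\ \ge\ \frac{\omega_p\,r_\beta^{\,p}}{\sqrt{\det C(\epsilon)}},\qquad \alpha<\beta<1, \tag{1}$$
where $\omega_p$ is the volume of the unit ball. The standard test gives equality for all $\beta$. In other words, the standard test is *uniformly most powerful up to a volume-preserving rearrangement of the alternatives*.

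Section 2 collects the tools. Section 3 contains the key step: a suitable increasing function of the power of any invariant test satisfies a linear elliptic inequality. In section 4 we deduce (1). Section 5 treats the choice of design and its bearing on maximin power, and section 6 returns to the regions studied in [12].

The case of unknown $\sigma$ with $f=1$ remains open. Randomized designs are excluded because they can beat the classical ones locally [9].

## 2 Auxiliary Results

### 2.1 Reduction to Invariant Tests

Let $C=C(\epsilon)$ be nonsingular. An orthogonal transformation turns $y$ into independent vectors
$$Y_0\sim N(\zeta,\sigma^2I),\qquad Y\sim N(\sigma\mu,\sigma^2I_p),\qquad Z\sim N(0,\sigma^2I_f),$$
where $\zeta$ is a free nuisance parameter and $\mu=C^{1/2}\vartheta$.

For unknown $\sigma$ we call a test *invariant* if it depends only on $(Y,Z)$ and $\phi(aY,aZ)=\phi(Y,Z)$ for all $a>0$. For known $\sigma$ we take $\sigma=1$ and call a test invariant if it depends only on $Y$. The power of an invariant test is a smooth function $\pi(\mu)$.

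We use the Hunt–Stein theorem ([10], section 8.5) for the translations of $Y_0$ and the changes of scale. It gives, for every test $\phi$, an invariant test whose power at each $\mu$ lies between the infimum and the supremum of $\mathbf E\phi$ over the nuisance parameters. (For known $\sigma$ we first integrate out $Z$ and use translations only.) The new test has level $\alpha$, and its blind region is contained in that of $\phi$.

The standard test rejects when
$$|Y|^2-c|Z|^2>h_0 .$$
Here $c>0$ and $h_0=0$ for unknown $\sigma$, while $c=0$ and $h_0>0$ for known $\sigma$. In both cases put
$$\lambda=cf+h_0>0,\qquad L=(1+c)\sum_{i=1}^p\frac{\partial^2}{\partial\mu_i^2}+c\,\mu\cdot\nabla .$$

### 2.2 Two Known Inequalities

**Prékopa's theorem** [15]. *Integrating a log-concave function over some of its variables gives a log-concave function of the others.*

**The Brascamp–Lieb–Luttinger inequality** [5]. *Let $\psi_j\ge0$ be integrable functions on $\mathbf R^p$, and let $a_{jl}$ be real numbers. Then the integral*
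$$\int\prod_j\psi_j\Big(\sum_l a_{jl}v_l\Big)\,dv_1\cdots dv_J$$
*does not decrease when every $\psi_j$ is replaced by its symmetric decreasing rearrangement.*

### 2.3 Non-central Distributions

Define
$$U(t)={}_1F_1\Big(-\frac f2;\frac p2;-\frac{ct}{2(1+c)}\Big)\quad\text{for unknown }\sigma,\qquad U(t)={}_0F_1\Big(;\frac p2;\frac{h_0t}4\Big)\quad\text{for known }\sigma .$$

**Lemma 2.1.** *We have $U(0)=1$ and $B'(t)>0$ for $t\ge0$. For some constant $\kappa>0$,*
$$U'(t)=\kappa\,e^{t/(2(1+c))}B'(t),\qquad L\,U(|\mu|^2)=\lambda\,U(|\mu|^2). \tag{2}$$

**Proof.** Let $\sigma$ be unknown, and put $a=p/2$, $b=f/2$, $q=c/(1+c)$. With $I_q$ the normalized incomplete beta function,
$$1-B(t)=\sum_{j\ge0}e^{-t/2}\frac{(t/2)^j}{j!}\,I_q(a+j,b).$$
Differentiate, and use the identity
$$I_q(s,b)-I_q(s+1,b)=\frac{q^s(1-q)^b\,\Gamma(s+b)}{\Gamma(s+1)\Gamma(b)}.$$
We find that $B'(t)$ is a positive multiple of $e^{-t/2}{}_1F_1(a+b;a+1;qt/2)$. By Kummer's transformation, $e^{(1-q)t/2}B'(t)$ is then a positive multiple of ${}_1F_1(1-b;a+1;-qt/2)$, and so is $U'(t)$.

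Kummer's differential equation for $U$ reads
$$4tU''+2pU'+2qtU'=qfU.$$
Multiplying it by $1+c$ gives the second identity in (2).

For known $\sigma$, the derivative $B'(t)$ is the non-central $\chi^2_{p+2}$ density at $h_0$. This is a positive multiple of $e^{-t/2}{}_0F_1(;p/2+1;h_0t/4)$, and hence of $e^{-t/2}U'(t)$. The differential equation is $4tU''+2pU'=h_0U$. ∎

Let $\xi\in\mathbf R^p$ and $Z\in\mathbf R^f$ be independent standard normal vectors. For $m\in\mathbf R^p$ put
$$S=|\xi+m|^2-c|Z|^2 .$$
The law of $S$ depends only on $t=|m|^2$. Fix $\gamma\in(0,1)$, define $h(t)$ by $\mathbf P(S>h(t))=\gamma$, and let
$$G_\gamma(t)=\mathbf E\,[S;\ S>h(t)].$$

**Lemma 2.2.** *Under (A) the function $G_\gamma$ is concave on $[0,\infty)$. If $\gamma=B(T)$, then*
$$G_\gamma(t)\le G_\gamma(T)+\big(\gamma+2B'(T)\big)(t-T),\qquad t\ge0. \tag{3}$$

**Proof.** Let $g_j(t,h)$ be the density at $h$ of $S$ plus an independent $\chi^2_{2j}$ variable. The density $g_0$ is positive and continuous: everywhere if $c>0$, and for $h>0$ if $c=0$. In the latter case $h(t)>0$. Convolution with the $\chi^2_2$ density gives
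$$e^{h/2}g_{j+1}(t,h)=\tfrac12\int_{-\infty}^he^{s/2}g_j(t,s)\,ds. \tag{4}$$
The Poisson mixture form of the non-central $\chi^2$ law gives
$$\partial_t\,\mathbf E\psi(S)=\tfrac12\,\mathbf E\big[\psi(S+\chi^2_2)-\psi(S)\big]$$
for measurable $\psi$ of at most linear growth. From this and (4),
$$\partial_t\mathbf P(S>h)=g_1,\qquad \partial_t\mathbf E(S-h)_+=\mathbf P(S>h)+2g_1,$$
$$\partial_tg_1=\tfrac12(g_2-g_1),\qquad \partial_hg_1=\tfrac12(g_0-g_1).$$
In particular $h'(t)=g_1/g_0$. Since $G_\gamma(t)=\mathbf E(S-h(t))_++\gamma h(t)$, we obtain
$$G_\gamma'=\gamma+2g_1,\qquad G_\gamma''=\frac{g_0g_2-g_1^2}{g_0}, \tag{5}$$
with all densities taken at $(t,h(t))$.

It remains to show that $g_0g_2\le g_1^2$. Put $k(h)=e^{h/2}g_1(t,h)$. For unknown $\sigma$, formula (4) shows that $k(h)$ is a constant multiple of
$$\int_0^\infty\!\!\int_{\mathbf R^p}\mathbf 1\{|v|^2\le cs+h\}\;e^{m\cdot v}\,s^{f/2-1}e^{-(1+c)s/2}\,dv\,ds .$$
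Because $f\ge2$, the integrand is log-concave in $(v,s,h)$. For known $\sigma$ the same holds with the variable $s$ and its factors omitted. By Prékopa's theorem $k$ is log-concave.

Thus $k(s)\le k(h)\exp\{(s-h)k'(h)/k(h)\}$ for all $s$, and integration gives
$$k'(h)\int_{-\infty}^hk(s)\,ds\le k(h)^2 .$$
By (4), $k'=\tfrac12e^{h/2}g_0$ and $\int_{-\infty}^hk=2e^{h/2}g_2$. So $g_0g_2\le g_1^2$, and $G_\gamma$ is concave.

Finally, if $\gamma=B(T)$, then $h(T)=h_0$ and $g_1(T,h_0)=B'(T)$. By (5), inequality (3) is the tangent inequality at $T$. ∎

## 3 A Differential Inequality for Power Functions.

Let $\phi$ be an invariant test of any size, with power $\pi$. Wherever $\alpha\le\pi(\mu)<1$, put
$$T(\mu)=B^{-1}(\pi(\mu)),\qquad u(\mu)=U(T(\mu)).$$
Thus $T(\mu)$ is the non-centrality at which the standard test of level $\alpha$ reaches the power $\pi(\mu)$.

**Theorem 3.1.** *Assume (A). On every open set where $\alpha\le\pi<1$,*
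$$Lu\le\lambda u. \tag{6}$$
*For the standard test of level $\alpha$, equality holds everywhere.*

**Proof.** Fix $\mu$, take $\sigma=1$ and write $Y=\mu+\xi$. Differentiating the normal density with respect to $\mu$ gives
$$\mathbf E[\phi\,\xi]=\nabla\pi,\qquad \mathbf E[\phi\,|\xi|^2]=\nabla^2\pi+p\pi,$$
where $\nabla^2$ denotes the Laplacian.

If $\sigma$ is unknown, the power does not depend on $\sigma$ when $\mu$ is fixed. Differentiating with respect to $\sigma$ at $1$ gives
$$\mathbf E\big[\phi\,(|\xi|^2+|Z|^2+\mu\cdot\xi-p-f)\big]=0,$$
so that $\mathbf E[\phi|Z|^2]=f\pi-\nabla^2\pi-\mu\cdot\nabla\pi$.

In both cases it follows that, for every $m\in\mathbf R^p$ and $S=|\xi+m|^2-c|Z|^2$,
$$\mathbf E[\phi S]=L\pi+2m\cdot\nabla\pi+(p+|m|^2-cf)\,\pi. \tag{7}$$

Put $\gamma=\pi(\mu)$, $T=T(\mu)$ and $t=|m|^2$. The tests $\phi$ and $\mathbf 1\{S>h(t)\}$ both have expectation $\gamma$. Therefore
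$$G_\gamma(t)-\mathbf E[\phi S]=\mathbf E\big[(\mathbf 1\{S>h(t)\}-\phi)(S-h(t))\big]\ge0. \tag{8}$$
Combining (7), (8) and (3), we get
$$L\pi+2m\cdot\nabla\pi-2B'(T)|m|^2\ \le\ \Psi(\gamma),$$
where
$$\Psi(\gamma)=G_\gamma(T)-(\gamma+2B'(T))T-(p-cf)\gamma$$
depends on $\gamma$ alone. The choice $m=\nabla\pi/(2B'(T))$ yields
$$L\pi+\frac{|\nabla\pi|^2}{2B'(T)}\ \le\ \Psi(\pi). \tag{9}$$

For the standard test, $\pi(\mu)=B(|\mu|^2)$, so this choice is $m=\mu$. Then $t=T$ and $\phi=\mathbf 1\{S>h_0\}$. Both (3) and (8) are equalities, and so is (9).

Now write $u=\Theta(\pi)$ with $\Theta=U\circ B^{-1}$. By (2),
$$\Theta'(\pi)=\kappa e^{T/(2(1+c))}>0,\qquad (1+c)\,\Theta''(\pi)=\frac{\Theta'(\pi)}{2B'(T)} .$$
Hence (9) gives
$$Lu=\Theta'(\pi)\Big(L\pi+\frac{|\nabla\pi|^2}{2B'(T)}\Big)\le\Theta'(\pi)\Psi(\pi).$$
For the standard test this is an equality, its left side is $\lambda\Theta(\pi)$ by (2), and $\pi$ takes every value in $[\alpha,1)$. Therefore $\Theta'\Psi=\lambda\Theta$ on $[\alpha,1)$, which proves (6). ∎

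**Remark.** For known $\sigma$, the power is a bounded solution of the heat equation at a fixed time. Comparison with half-spaces gives the first order bound of Bakry and Ledoux [2]. Inequality (9) comes from comparison with balls, and resembles the inequality of Li and Yau [11] for positive solutions.

## 4 Volume of the Blind Region.

Denote by $K^0_\beta(\epsilon,\phi)$ the connected component of $K_\beta(\epsilon,\phi)$ which contains the origin.

**Theorem 4.1.** *Let $\epsilon$ be a fixed design with nonsingular $C(\epsilon)$, let (A) hold, and let $0<\alpha<\beta<1$.*

(1) *Every test $\phi$ of level $\alpha$ satisfies*
$$\operatorname{vol}K^0_\beta(\epsilon,\phi)\ge\omega_p\,r_\beta^{\,p}\,(\det C(\epsilon))^{-1/2}.$$

(2) *The standard test gives equality. An invariant test of level $\alpha$ which gives equality for one value of $\beta$ coincides with the standard test almost everywhere.*

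**Remarks.**

(1) If $C(\epsilon)v=0$ for some $v\ne0$, then $F_1v$ lies in the range of $F_0$, so $w(\vartheta+sv)=w(\vartheta)$ for all $s$. Then $K_\beta^0$ has infinite volume, whatever $f$ is.

(2) Suppose that the power of an invariant test has a non-degenerate minimum $\alpha$ at the origin, with Hessian $Q$. As $\beta\downarrow\alpha$,
$$\operatorname{vol}K^0_\beta\sim\omega_p\,(2(\beta-\alpha))^{p/2}(\det Q)^{-1/2}.$$
So the type D property is the limiting case of the theorem. Hsu's theorem follows by applying it to tests whose power depends only on the non-centrality parameter.

We pass from (6) to volumes by means of exit times. The comparison of exit times by rearrangement is a known device, see [1]. A differential inequality is also turned into a bound for level sets in [14].

Let $V_s$ be the diffusion with generator $L$, that is,
$$dV_s=cV_s\,ds+\sqrt{2(1+c)}\,dW_s,$$
where $W$ is a standard Brownian motion in $\mathbf R^p$. We use the convention $e^{-\infty}=0$.

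**Lemma 4.1.** *Let $K$ be an open set of volume $\omega_p\rho^p$. Let $\tau$ be the exit time from $K$ of $V$ started at $\mu_0\in K$. Then $\mathbf Ee^{-\lambda\tau}\ge1/U(\rho^2)$.*

**Proof.** Fix $s>0$ and $J=2^l$. Over a step of length $s/J$, the transition density of $V$ is $\psi(v'-av)$, where $a=e^{cs/J}$ and $\psi$ is a centered spherical normal density. Hence
$$\mathbf P(\tau>s)\le\int\psi(v_1-a\mu_0)\prod_{j=2}^J\psi(v_j-av_{j-1})\prod_{j=1}^J\mathbf 1_K(v_j)\,dv_1\cdots dv_J .$$
Rearrangement replaces $\psi(\cdot-a\mu_0)$ by $\psi$, and $K$ by the centered ball of radius $\rho$.

Let $V^0$ be the diffusion started at the origin. By the Brascamp–Lieb–Luttinger inequality,
$$\mathbf P(\tau>s)\le\mathbf P\big(|V^0_{js/J}|<\rho,\ 1\le j\le J\big).$$
Take $\rho'>\rho$, and let $\tau'$ be the first time at which $|V^0|=\rho'$. Letting $l\to\infty$ and using continuity of the paths, we get $\mathbf P(\tau>s)\le\mathbf P(\tau'>s)$. Thus $\mathbf Ee^{-\lambda\tau}\ge\mathbf Ee^{-\lambda\tau'}$.

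By (2), the process $e^{-\lambda s}U(|V_s^0|^2)$ stopped at $\tau'$ is a bounded martingale. So $\mathbf Ee^{-\lambda\tau'}=1/U(\rho'^2)$. Now let $\rho'\downarrow\rho$. ∎

**Proof of Theorem 4.1.** By section 2.1 we may assume that $\phi$ is invariant. We work with $\mu=C^{1/2}\vartheta$, which multiplies volumes by $(\det C)^{1/2}$.

Let $K$ be the component of $\{\pi<\beta\}$ containing $0$. We may assume that its volume $\omega_p\rho^p$ is finite, and we must show that $\rho\ge r_\beta$. The test is then neither $0$ nor $1$ almost everywhere, so $0<\pi<1$.

First we show that $\pi$ attains its minimum over $K$. Since $|\nabla\pi|=|\mathbf E[\phi\xi]|\le1$, every point of $K\cap\{\pi\le\alpha\}$ is the center of an open ball of radius $\beta-\alpha$ contained in $K$. As $K$ has finite volume, the set $K\cap\{\pi\le\alpha\}$ is bounded. It contains $0$, and it is closed because $\pi=\beta$ on the boundary of $K$. So the minimum is attained at some point $\mu_0$, and its value $\alpha'$ lies in $(0,\alpha]$.

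From now on let $c,\lambda,L,B,U,u$ and $V$ refer to the standard test of level $\alpha'$, and define $r'>0$ by $B(r'^2)=\beta$. Lowering the level strictly lowers the power of the standard test. Hence $r'\ge r_\beta$, with equality only if $\alpha'=\alpha$.

We have $u(\mu_0)=1$, $u\ge1$ in $K$, and $u=U(r'^2)$ on the boundary of $K$. By Theorem 3.1, the continuous function $D=\lambda u-Lu$ is non-negative in $K$.

Start $V$ at $\mu_0$, and let $\tau$ be its exit time from $K$. Let $\tau_j$ be the smallest of $\tau$, $j$ and the first time at which $|V|\ge j$. Itô's formula gives
$$1=\mathbf E\big[e^{-\lambda\tau_j}u(V_{\tau_j})\big]+\mathbf E\int_0^{\tau_j}e^{-\lambda s}D(V_s)\,ds .$$
Let $j\to\infty$. By Fatou's lemma and Lemma 4.1,
$$1\ \ge\ \frac{U(r'^2)}{U(\rho^2)}+\mathbf E\int_0^{\tau}e^{-\lambda s}D(V_s)\,ds. \tag{10}$$
Since $U$ is strictly increasing, $\rho\ge r'\ge r_\beta$. This proves statement (1).

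The blind region of the standard test is the ellipsoid $\vartheta^TC\vartheta<r_\beta^2$, which gives equality.

Conversely, let $\rho=r_\beta$ for an invariant test. Then $\alpha'=\alpha$, so $\pi(0)=\alpha$ and we may take $\mu_0=0$. The integral in (10) vanishes, and by continuity $D(0)=0$. Hence (9), and with it (8), is an equality at $\mu=0$. There $\nabla\pi=0$, so $m=0$ and $S=|Y|^2-c|Z|^2$. Equality in (8) forces $\phi=\mathbf 1\{S>h_0\}$ almost everywhere. ∎

## 5 Choosing the Design and the Test Together.

Let $\mathcal E$ be a class of fixed designs, at least one of which has nonsingular $C$. We assume:

**(B)** *either $\sigma$ is known, or all designs in $\mathcal E$ with nonsingular $C$ have the same $f\ge2$.*

Then $B$ and $r_\beta$ do not depend on the design. A design is *truncated $D$-optimal* in $\mathcal E$ if it maximizes $\det C(\epsilon)$.

**Theorem 5.1.** *Assume (B). Let $\epsilon^\star$ be truncated $D$-optimal in $\mathcal E$, and let $\phi^\star$ be its standard test of level $\alpha$. For every $\epsilon\in\mathcal E$, every test $\phi$ of level $\alpha$ and every $\beta\in(\alpha,1)$,*
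$$\operatorname{vol}K_\beta(\epsilon^\star,\phi^\star)\le\operatorname{vol}K_\beta(\epsilon,\phi).$$
*The inequality is strict unless $\epsilon$ is also truncated $D$-optimal.*

**Proof.** This follows from Theorem 4.1 and the first remark after it. ∎

We call such a pair $(\epsilon^\star,\phi^\star)$ *volume optimal*. It also minimizes $\int\ell(w(\vartheta))\,d\vartheta$ for every continuous non-increasing loss $\ell$ with $\ell(1)=0$. Indeed, this integral equals $\int_0^1\operatorname{vol}K_\beta\,d(-\ell(\beta))$, and $K_\beta(\epsilon^\star,\phi^\star)$ is empty for $\beta\le\alpha$.

Theorem 4.1 also bounds the maximin power of all tests, for an arbitrary norm.

**Corollary.** *Let (A) hold, let $C(\epsilon)$ be nonsingular, and let $\|\cdot\|$ be a norm whose unit ball has volume $v$. For every test of level $\alpha$ and every $\delta>0$,*
$$\inf_{\|\vartheta\|=\delta}w(\vartheta)\le B\big(\delta^2(v/\omega_p)^{2/p}(\det C(\epsilon))^{1/p}\big). \tag{11}$$

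**Proof.** Suppose that $w\ge\beta$ on the sphere $\|\vartheta\|=\delta$, where $\alpha<\beta<1$. Then $K_\beta^0$ lies inside this sphere, so $\delta^pv\ge\omega_pr_\beta^p(\det C)^{-1/2}$. Since $\beta=B(r_\beta^2)$, inequality (11) follows. ∎

We do not claim that (11) is attained for every norm.

## 6 Testing Degree of a Polynomial.

Let the response be an algebraic polynomial of degree $d$ in $n$ variables. Let $\theta_{(1)}$ consist of all coefficients of degrees $d-k+1,\dots,d$, where $1\le k\le d$.

**Lemma 6.1.** *The class of all $N$-run designs on a region $X\subset\mathbf R^n$ with non-empty interior satisfies (B) if $N\ge\binom{n+d}{d}+2$.*

**Proof.** Such a region contains an interpolation set for polynomials of degree $d$, so some design has nonsingular $C$. Take any such design. No polynomial of degree exactly $d$ vanishes on it. If a non-zero polynomial $P$ of degree $j<d$ vanished on it, so would $x_1^{d-j}P$. Hence $(F_0,F_1)$ has full rank and $f=N-\binom{n+d}d$. ∎

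Thus, for these $N$, the search for a volume optimal pair is exactly the classical search for a truncated $D$-optimal design. The determinant calculations below are of a standard kind (see [16]). What Theorem 5.1 adds is optimality among all tests.

For a probability measure $\epsilon$ on $X$ we write $\bar C(\epsilon)$ for the information matrix per run. It is concave in $\epsilon$ in the Loewner order [16].

### 6.1 Quadratic Regression on a Ball

**Theorem 6.1.** *Let $X$ be the unit ball, $n\ge2$, $d=2$, $k=1$ and $p=n(n+1)/2$. Let $\epsilon^\star$ have $j$ runs at the center and $pj$ runs on the unit sphere. Suppose that the latter have the moments of the uniform distribution up to order four. Then $\epsilon^\star$ with the standard test is volume optimal among all fixed designs of $(p+1)j$ runs and all tests of the same level.*

**Proof.** The restrictions of quadratic polynomials to the sphere form a space of dimension $p+n$. None of them except zero vanishes at all $pj$ points, so $j\ge2$. Hence
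$$f\ge2(p+1)-\binom{n+2}2=\frac{n^2-n+2}{2}\ge2,$$
and Lemma 6.1 applies.

Rotations act on quadratic forms with determinant of modulus one. Since $\log\det\bar C$ is concave, averaging a design over rotations does not decrease $\det\bar C$.

For a rotation invariant design put $m_i=\int|x|^i\,d\epsilon$. Split a quadratic form into its harmonic part and a multiple of $|x|^2$. This shows that $\det\bar C$ is proportional to $m_4^{p-1}(m_4-m_2^2)$. On the ball $m_2\ge m_4$, so this expression is at most $m_4^p(1-m_4)$. Its maximum is attained at $m_2=m_4=p/(p+1)$. The design $\epsilon^\star$ has the same moments up to order four as this optimal design, and Theorem 5.1 applies. ∎

Two rotatable designs of Box and Hunter [3] satisfy the conditions:

i. for $n=2$, a regular hexagon with two central points, 8 runs in all;

ii. for $n=3$, a regular icosahedron with two central points, 14 runs in all.

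### 6.2 Regression on a Cube

On $[-1,1]^n$ with $k=1$, the product $\zeta_d^n$ of Chebyshev designs maximizes the least eigenvalue of $\bar C$ [12]. With many factors it is far from optimal for the volume.

**Proposition 6.1.** *For fixed $d\ge2$, $k=1$ and $n\to\infty$,*
$$(\det\bar C(\zeta_d^n))^{1/p}\to2^{-d},\qquad \max_\epsilon\,(\det\bar C(\epsilon))^{1/p}\to1,$$
*where the maximum is over probability measures on the cube.*

**Proof.** By the orthogonality relations in [12], the matrix $\bar C(\zeta_d^n)$ is diagonal, with entries between $4^{1-d}$ and $1$. The entry of a square-free monomial is $2^{-d}$. The other monomials of degree $d$ form a fraction $O(1/n)$ of all of them. This gives the first limit.

For any design the diagonal entries of $\bar C$ are at most $1$, so $\det\bar C\le1$. The two-level factorial has a diagonal matrix $\bar C$, with entry $1$ for square-free monomials and $0$ for the others. Mix it with $\zeta_d^n$, using weights $1-1/n$ and $1/n$. By concavity, the mixture satisfies
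$$(\det\bar C)^{1/p}\ge(1-1/n)\,(4^{1-d}/n)^{O(1/n)}\to1 .$$
∎

Thus, for large $n$ and for $N$ large enough to make rounding negligible, the $p$-th root of the blind volume of $\zeta_d^n$ with the standard test is about $2^{d/2}$ times the smallest possible. By Theorem 4.1, no other test on $\zeta_d^n$ reduces this factor.

### 6.3 Trigonometric Regression on a Torus

Let the regression functions be $1$, $\cos\nu^Tx$ and $\sin\nu^Tx$, where the $\nu_i$ are non-negative integers with $0<\sum\nu_i\le d$. Let $\theta_{(1)}$ contain both coefficients for each $\nu$ in a non-empty set $A$. Let $\epsilon^\star$ be an equally replicated product of uniform grids, each with at least $2d+1$ points, having $N$ runs in all.

**Theorem 6.2.** *For known $\sigma$, let $\mathcal E$ consist of all fixed $N$-run designs. For unknown $\sigma$, let it consist of those which make all coefficients estimable, and suppose $f\ge2$. Then, among all designs in $\mathcal E$ and all tests of level $\alpha$, the design $\epsilon^\star$ with the standard test*

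(1) *is volume optimal;*

(2) *maximizes $\inf_{|\vartheta|=\delta}w(\vartheta)$ for every $\delta>0$.*

**Proof.** Condition (B) holds. Since $\cos^2+\sin^2=1$, every design has $\operatorname{tr}C\le N|A|=Np/2$, and hence $(\det C)^{1/p}\le N/2$. Orthogonality on the grid gives $C(\epsilon^\star)=(N/2)I$. So statement (1) follows from Theorem 5.1.

By (11), no design with nonsingular $C$ guarantees more power than $B(N\delta^2/2)$ on the sphere $|\vartheta|=\delta$. A design with singular $C$ guarantees at most $\alpha$. The standard test on $\epsilon^\star$ attains $B(N\delta^2/2)$, which proves statement (2). ∎
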